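\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathbb I}
\newcommand{\N}{\mathcal N}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\tO}{\widetilde O}
\newenvironment{alg}[1]{\par\medskip\hrule\smallskip\noindent\textbf{#1}\par\smallskip\hrule\begin{enumerate}}{\end{enumerate}\hrule\medskip}

\title{\Large\bfseries Exact and uniform FDR control for $e$-value weighted knockoff-assisted variable selection with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Biswas and Ramdas \cite{BR} proposed three $e$-value weighted Benjamini--Hochberg methods for knockoff-assisted variable selection. They stated finite-sample control of the false discovery rate (FDR) for the first, and asymptotic control for the two adaptive ones. We modify the way the statistics are studentized and obtain versions of all three methods with finite-sample control. The adaptive versions divide the level by an explicit constant $1+O(1/\nu)$, where $\nu$ is the residual degrees of freedom. A modification is necessary: each original method, including the first, can exceed its nominal level. For the recommended tuning, the worst-case excess over all dimensions, designs and coefficients has exact order $(\nu\log\nu)^{-1/2}$ for the first two methods, and is $\nu^{-1/2+o(1)}$ for the third.
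\end{abstract}

\paragraph{Keywords:} False discovery rate; Adaptive procedure; $E$-value; Knockoff; Studentization.

\paragraph{MSC (2020):} 62J15; 62J05; 62F03.

\section{Introduction}

We work with the Gaussian linear model
\begin{equation}\label{model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),
\end{equation}
where $X$ is a fixed $n\times m$ matrix of rank $m$, both $\beta$ and $\sigma$ are unknown, and $\nu=n-2m\ge1$. Variables are selected by testing $H_j:\beta_j=0$ for $j=1,\dots,m$. Write $\N$ for the set of true nulls, $m_0=|\N|$ and $\pi_0=m_0/m$. If $V$ of the $R$ rejected hypotheses are true nulls, the false discovery rate is $\FDR=E\{V/(R\vee1)\}$ \cite{BH}.

Let $\Sigma=X^\top X$, and let $D$ be a positive diagonal matrix with $2\Sigma-D$ positive definite. A knockoff matrix \cite{BC} satisfies $\tilde X^\top\tilde X=\Sigma$ and $X^\top\tilde X=\Sigma-D$. Sarkar and Tang \cite{ST} observed that
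\begin{align*}
\hat\beta^{(1)}&=(2\Sigma-D)^{-1}(X+\tilde X)^\top Y\sim N_m(\beta,2\sigma^2(2\Sigma-D)^{-1}),\\
\hat\beta^{(2)}&=D^{-1}(X-\tilde X)^\top Y\sim N_m(\beta,2\sigma^2D^{-1})
\end{align*}
are independent. Let $\nu\hat\sigma^2$ be the residual sum of squares of $Y$ on $(X,\tilde X)$.\footnote{This is the definition in \cite{ST}. The text of \cite{BR} mentions residuals on $X$ alone, but the degrees of freedom and the independence used there are those of the present definition.} The two sets of $t$-statistics have the form
\begin{equation}\label{canon}
T_j^{(1)}=U_j/s,\qquad T_j^{(2)}=Z_j/s,\qquad s=\hat\sigma/\sigma,\quad \nu s^2\sim\chi^2_\nu .
\end{equation}
Here $U_j$ and $Z_j$ are normal with variance one, and have mean zero for $j\in\N$. The variables $U,Z_1,\dots,Z_m,s$ are independent, while the coordinates of $U$ may be correlated. With $p_d(x)=\Pr(|\mathcal T_d|>x)$ for a $t$ variable $\mathcal T_d$ on $d$ degrees of freedom, the $p$-values are $P_j^{(i)}=p_\nu(|T_j^{(i)}|)$. We abbreviate $P_j^{(2)}$ to $P_j$.

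Biswas and Ramdas \cite{BR} convert the first set of $p$-values to $e$-values and use these to weight the second set. Their Theorem~3.1 states that the resulting \textit{Method~1} has $\FDR\le\pi_0\alpha$, and that the adaptive \textit{Methods~2} and \textit{3} have $\FDR\le\alpha+o(1)$ as $\nu\to\infty$. It gives no rate or uniformity in $m$, and leaves finite-sample adaptive control open.

The difficulty is that the $p$-values, the weights and the estimated null proportion all share $\hat\sigma$. Our remedy is to compute the weight of $H_j$, and its own estimate of the null proportion, from a variance estimate that pools the residuals with $\hat\beta_j^{(2)}$. Under $H_j$ this estimate is independent of $P_j$.

\medskip\noindent\textbf{Contributions of the paper.}
\begin{itemize}
\item We give versions of all three methods that control the FDR in finite samples, for every design and every bounded calibrator (Theorem~\ref{exact}).
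\item For the original methods, we replace the $o(1)$ by explicit rates. These are uniform in $m$, $X$ and $\beta$ for a class of calibrators containing the recommended one (Theorem~\ref{rate}).
\item We prove lower bounds that match in order for \textit{Methods~1} and \textit{2}, and up to logarithms for \textit{Method~3}. In particular, the finite-sample statement for \textit{Method~1} in \cite{BR} is false.
\end{itemize}

Section~2 recalls the earlier procedures. Section~3 introduces the new ones, Section~4 treats the worst case of the original ones, and Section~5 lists what remains open. The two theorems are proved in the appendices.

\section{Review of related methods}

\subsection{General procedures}

Every method below is a weighted Benjamini--Hochberg (BH) procedure. Fix $\alpha\in(0,1)$. Given weights $A_j\ge0$ and caps $\lambda_j\ge0$, say that $j$ \emph{passes at} $r$ if
\begin{equation}\label{pass}
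P_j\le\min(\alpha rA_j,\lambda_j).
\end{equation}
The step-up rule finds the largest $R\in\{0,\dots,m\}$ at which at least $R$ indices pass, and rejects these indices. There are exactly $R$ of them. We use the convention $0/0=0$.

Ignatiadis, Wang and Ramdas \cite{IWR} showed that $e$-values independent of the $p$-values can serve as unnormalized weights. Under independence, Storey's estimate of $\pi_0$ \cite{STS} and its weighted form \cite{RBWJ} preserve FDR control. Leave-one-out versions are developed in \cite{IWR2} for $p$-values that are independent, possibly conditionally. These results do not apply to \eqref{canon}: conditioning on $s$ gives independence, but destroys the validity of the $p$-values.

The closest work to Section~3 is the conditional calibration of Fithian and Lei \cite{FL}, from which we take the device of conditioning on a statistic that is sufficient under $H_j$. They note that functions of this statistic can be used for weighting and for adapting to $\pi_0$. Sengupta and Janson \cite{SJ} develop weights for that procedure in the linear model. In general it needs numerical calibration for each hypothesis and may need randomized pruning. The weights constructed here need neither. The independence of a $t$-statistic and a total sum of squares was also used for weighting in \cite{WKF,IWR}.

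\subsection{Knockoff-assisted procedures}

By a calibrator we mean a nonincreasing $g:[0,1]\to[0,\infty)$ with $\int_0^1g=1$; it is bounded by $g(0)$. Fix $\lambda\in(0,1)$ and put $S_j=g(P_j^{(1)})$ and $I_j=\I(P_j>\lambda)$. The methods of \cite{BR} are the step-up rules with
\begin{align*}
\textit{Method 1:}\quad&A_j=S_j/m,&&\lambda_j=1;\\
\textit{Method 2:}\quad&A_j=\frac{(1-\lambda)S_j}{1+\sum_kI_k},&&\lambda_j=\lambda;\\
\textit{Method 3:}\quad&A_j=\frac{(1-\lambda)S_j}{\max_kS_k+\sum_kS_kI_k},&&\lambda_j=\frac{\lambda mS_j}{\sum_kS_k}.
\end{align*}
With $g_1(t)=\alpha^{-1/2}\I(t\le\sqrt\alpha)$, \textit{Method~1} is the Bonferroni--BH method of \cite{ST}. The calibrator recommended in \cite{BR} is $g_2(t)=(1+1/a)(1-t^a)$ with $a=\alpha/(1-\alpha)$.

The effect of the shared variance estimate is already visible with one variable.

\begin{proposition}\label{one}
Let $m=1$, $\beta=0$ and $g=g_1$. Then \textit{Method~1} has $\FDR>\alpha$ for every $\nu\ge1$ and every $\alpha\in(0,1)$.
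\end{proposition}

\begin{proof}
The method rejects when both $p$-values are at most $\sqrt\alpha$. Given $s$, these two events are independent, with a common probability $F(s)$ that is strictly decreasing in $s$. Hence $\FDR=E\{F(s)^2\}>\{EF(s)\}^2=\alpha$.
\end{proof}

This contradicts the first part of Theorem~3.1 of \cite{BR}, and Theorem~1 of \cite{ST} as stated in its arXiv version. The proof in \cite{BR} averages over $\hat\sigma$ as though it were independent of the $e$-values. The results for known $\sigma$ are unaffected.

\section{Proposed methods}

For each $j$, define
\begin{equation}\label{pool}
\hat\sigma_j^2=\hat\sigma^2\,\frac{\nu+(T_j^{(2)})^2}{\nu+1},\qquad
P^{(i)}_{k,j}=p_{\nu+1}\big(|T_k^{(i)}|\hat\sigma/\hat\sigma_j\big),\qquad
I_{kj}=\I\big(P^{(2)}_{k,j}>\lambda\big),
\end{equation}
and let $S_j^*=g(P^{(1)}_{j,j})$. These quantities enter only the weight of $H_j$.

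The adaptive methods also need a constant. Let $G\sim N(0,1)$ and $\zeta_d=(\chi^2_d/d)^{1/2}$. For $u>0$ put
\[
\gamma_d(u)=E\,g\{p_d(|G|/u)\},\qquad \rho_d(u)=\frac{\Pr\{p_d(|G|/u)>\lambda\}}{1-\lambda},
\]
and define
\[
c_2(\nu)=E\,\frac{\gamma_{\nu+1}(\zeta_{\nu+1})}{\rho_{\nu+1}(\zeta_{\nu+1})},\qquad
c_3(\nu)=E\,\frac1{\rho_{\nu+1}(\zeta_{\nu+1})}.
\]
They depend only on $\nu$, $\lambda$ and $g$, and can be computed before seeing the data.

\begin{alg}{Algorithm 1: Pooled $e$-value weighted BH procedure (\textit{Method 1*})}
\item Compute the $e$-values $S_j^*$.
\item \textbf{Output:} the step-up rule \eqref{pass} with $A_j=S_j^*/m$ and $\lambda_j=1$.
\end{alg}

\begin{alg}{Algorithm 2: Pooled adaptive procedure (\textit{Method 2*})}
\item Compute $S_j^*$ and $I_{kj}$ from \eqref{pool}.
\item \textbf{Output:} the step-up rule \eqref{pass} with
\[
A_j=\frac{(1-\lambda)S_j^*}{c_2(\nu)\{1+\sum_{k\ne j}I_{kj}\}},\qquad\lambda_j=\lambda .
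\]
\end{alg}

The normalized weights of \textit{Method~3} need not be monotone in $\hat\sigma$. We therefore reserve a few residual degrees of freedom for the first stage.

\begin{alg}{Algorithm 3: Pooled adaptive weighted procedure (\textit{Method 3*}, $\nu\ge2$)}
\item Express the residual vector in a fixed orthonormal basis of the residual space. Reserve $\nu'=\lfloor\sqrt\nu\rfloor$ of its $\nu$ coordinates.
\item Compute first-stage $p$-values with $\sigma$ estimated from the reserved coordinates. Apply $g$ to obtain $S_j'$.
\item Compute $P_j$ and $I_{kj}$ with $\sigma$ estimated from the other coordinates, and with $\nu-\nu'$ in place of $\nu$.
\item \textbf{Output:} the step-up rule \eqref{pass} with
\[
A_j=\frac{(1-\lambda)S_j'}{c_3(\nu-\nu')\{\max_kS_k'+\sum_{k\ne j}S_k'I_{kj}\}},\qquad
\lambda_j=\frac{\lambda mS_j'}{\sum_kS_k'}.
\]
\end{alg}

\begin{theorem}\label{exact}
Under \eqref{model}, the following hold for every calibrator and all $\alpha,\lambda\in(0,1)$.
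\begin{itemize}
\item \textit{Method 1*} has $\FDR\le\pi_0\alpha$ for every $\nu\ge1$.
\item \textit{Method 2*} has $\FDR\le\alpha$ for every $\nu\ge1$.
\item \textit{Method 3*} has $\FDR\le\alpha$ for every $\nu\ge2$.
\end{itemize}
Both $c_2(\nu)$ and $c_3(\nu)$ are at most $1+C/\nu$, where $C$ depends only on $g$ and $\lambda$. If $\nu\to\infty$ with $m,\Sigma,D,\beta,\sigma$ fixed, then with probability tending to one each starred method selects every variable that the corresponding original method selects.
\end{theorem}

\begin{proof}
See \emph{Appendix A}.
\end{proof}

\textbf{Remark 1.} After the $|T_k^{(2)}|$ are sorted, each sum over $k\ne j$ is found from a cumulative sum by binary search. The methods thus take $O(m\log m)$ operations once the $t$-statistics are available.

\textbf{Remark 2.} The FDR bounds remain true without the caps. The bound for \textit{Method~3*} also holds if the $S_j'$ are arbitrary nonnegative functions of $\hat\beta^{(1)}$ and the reserved residuals.

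\section{Regular calibration and the original methods}

\textbf{Regular calibrators:} For $b\ge0$, call $g$ \emph{$b$-regular} if $g(e^{-u})/u^b$ is nonincreasing in $u>0$. The calibrator $g_2$ is $1$-regular, because $1-e^{-au}$ is concave and vanishes at zero. The constant calibrator is $0$-regular.

\textbf{Worst-case excess:} Let $\FDR_i$ be the FDR of the original \textit{Method}~$i$, and put $\alpha_1=\pi_0\alpha$ and $\alpha_2=\alpha_3=\alpha$. Define
\[
\Delta_i(\nu)=\sup(\FDR_i-\alpha_i),
\]
where the supremum is over all $m$, all $X$ and $\tilde X$ with $n=2m+\nu$, and all $\beta$ and $\sigma$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and let $z_t=\bar\Phi^{-1}(t/2)$. The following constants measure how the weights respond to an error in $\hat\sigma$:
\[
\kappa_1=\int_0^1(z_t^2-1)g(t)\,dt,\qquad
\kappa_3=\frac{2z_\lambda\phi(z_\lambda)}{1-\lambda},\qquad
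\kappa_2=\kappa_1+\kappa_3 .
\]

\begin{theorem}\label{rate}
Fix $\alpha,\lambda\in(0,1)$ and a calibrator $g$. Let $\nu\ge2$, and let $C$ denote a constant depending only on these fixed choices and on $b$.
\begin{itemize}
\item[(a)] For every design and every $\beta$ and $\sigma$,
\begin{align*}
\FDR_i&\le\alpha_i+C\min\Big\{\frac{\log(m\nu)}{\nu},\sqrt{\frac{\log\nu}{\nu}}\Big\}\qquad(i=1,2),\\
\FDR_3&\le\alpha+C\log(m\nu)\sqrt{\frac{\log\nu}{\nu}} .
\end{align*}
\item[(b)] If $g$ is $b$-regular, then $\Delta_3(\nu)\le C(\log\nu)^7/\sqrt\nu$. Moreover, with $K_1=2b$ and $K_2=2b+\kappa_3$,
\[
\limsup_{\nu\to\infty}\sqrt{2\nu\log\nu}\;\Delta_i(\nu)\le K_i\,\alpha\log\frac e\alpha\qquad(i=1,2).
\]
\item[(c)] For every calibrator,
\[
\liminf_{\nu\to\infty}\sqrt{2\nu\log\nu}\;\Delta_i(\nu)\ge\Big(\kappa_i-\frac{2\alpha}{1-\alpha}\Big)\alpha\log\frac1\alpha\qquad(i=1,2,3).
\]
This remains true if the supremum is restricted to $\Sigma=D=I_m$ and $\alpha_1$ is replaced by $\alpha$.
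\end{itemize}
\end{theorem}

\begin{proof}
See \emph{Appendix B}.
\end{proof}

\textbf{The recommended tuning:} The next statement covers the tuning used in the simulations of \cite{BR}.

\begin{corollary}
Let $g=g_2$, $\lambda=1/2$ and $\alpha\le0.1$. For all large $\nu$, each original method has $\FDR>\alpha$ in some model. As $\nu\to\infty$,
\[
\Delta_1(\nu)\asymp\Delta_2(\nu)\asymp(\nu\log\nu)^{-1/2},\qquad\Delta_3(\nu)=\nu^{-1/2+o(1)}.
\]
\end{corollary}

\begin{proof}
It suffices to show that $\kappa_1$ and $\kappa_3$ exceed $2/9$. The function $2z_t\phi(z_t)/t$ is decreasing, and its value at $t=1/2$ is $\kappa_3>0.85$. Since $\int_0^t(z_v^2-1)\,dv=2z_t\phi(z_t)$ and $a\le1/9$, integration by parts gives
\[
\kappa_1=\int_0^1\frac{2z_t\phi(z_t)}{t}(1+a)t^a\,dt\ge0.85\cdot2^{-1-a}>0.39.\qedhere
\]
\end{proof}

\textbf{A special case:} With $g\equiv1$, \textit{Method~2} is Storey's procedure for independent normal statistics studentized by a common variance estimate. Here $K_2=\kappa_2=\kappa_3$, so the ratio of the constants in (b) and (c) tends to one as $\alpha\to0$.

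\section{Remarks}

The examples behind Theorem~\ref{rate}(c) have $\log m\asymp\sqrt{\nu/\log\nu}$. When $m$ is polynomial in $\nu$, part (a) bounds the excess of \textit{Methods~1} and \textit{2} by $O(\log\nu/\nu)$. This agrees with the good empirical control reported in \cite{BR,ST}. The present paper is theoretical and contains no numerical comparison of power.

We have not closed the logarithmic gap for \textit{Method~3}, nor found the exact worst-case rate for irregular calibrators such as $g_1$. All our results assume $n>2m$. For $m<n\le2m$ no independent variance estimate is left, so \eqref{canon}, on which the proofs in \cite{BR} also rest, no longer holds exactly.

\appendix
\refstepcounter{section}
\section*{Appendix A}

We begin with three lemmas. Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $\nu$, $m$, the design, $\beta$ or $\sigma$. The first lemma is standard; see \cite{BlR} for (i) and \cite{RBWJ,IWR2} for (ii).

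\begin{lemma}\label{basic}
(i) If $\tau\ge0$ is nonincreasing, then $\int_0^1\I\{t\le\tau(t)\}/\tau(t)\,dt\le1$.

(ii) If $w_j\ge0$ are finitely many constants and the $B_j$ are independent Bernoulli$(\pi)$ variables, then $\sum_jE\{w_j/(w_j+\sum_{k\ne j}w_kB_k)\}\le1/\pi$.
\end{lemma}

\begin{proof}
(i) The set $\{t\in(0,1]:t\le\tau(t)\}$, if nonempty, is an interval with endpoints $0$ and $t^*$, and $\tau\ge t^*$ on $(0,t^*)$. (ii) The sum multiplied by $\pi$ equals $E\sum_j\{w_jB_j/\sum_kw_kB_k\}\le1$.
\end{proof}

\begin{lemma}\label{tfacts}
Let $f$ be the density of $\mathcal T_\nu$. For $x>0$,
\begin{equation}\label{mills}
2f(x)\frac{\nu+x^2}{\nu x}=p_\nu(x)\big\{1+E(\mathcal T_\nu^{-2}\mid\mathcal T_\nu>x)\big\}.
\end{equation}
Consequently, for $y\ge x\ge0$,
\begin{equation}\label{tail}
-\frac{xp_\nu'(x)}{p_\nu(x)}\ge\frac{\nu x^2}{\nu+x^2},\qquad
\frac{p_\nu(y)}{p_\nu(x)}\le\Big(\frac{\nu+x^2}{\nu+y^2}\Big)^{\nu/2}.
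\end{equation}
If $g$ is $b$-regular, then $g\{p_\nu(x)\}/x^{2b}$ is nonincreasing.
\end{lemma}

\begin{proof}
Both sides of \eqref{mills} vanish at infinity and have derivative $-2f(x)(1+x^{-2})$. This gives the first inequality in \eqref{tail}, and integration gives the second.

The density of $\mathcal T_\nu^2$ is proportional to $y^{-1/2}(1+y/\nu)^{-(\nu+1)/2}$ and is log-convex. Its survival function, an integral of translates, is therefore log-convex. So $u=-\log p_\nu(x)$ is a concave function of $x^2$ vanishing at zero. Both factors of $\{g(e^{-u})/u^b\}(u/x^2)^b$ are then nonincreasing in $x$.
\end{proof}

Write $\gamma=\gamma_\nu$ and $\rho=\rho_\nu$. The functions $\Gamma_1=\gamma$, $\Gamma_2=\gamma/\rho$ and $\Gamma_3=1/\rho$ are nonincreasing.

\begin{lemma}\label{smooth}
There are numbers $\kappa_{i,\nu}\to\kappa_i$ such that, for $\nu\ge2$,
\begin{align}
|\Gamma_i(u)-1+\kappa_{i,\nu}(u-1)|&\le C\{\nu^{-1}+(u-1)^2(1+u^{-1})\},&&u>0,\label{taylor}\\
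E\,\Gamma_i(\theta\zeta_\nu)&\le1+C(1-\theta+\nu^{-1}),&&1/2\le\theta\le1.\label{mean}
\end{align}
\end{lemma}

\begin{proof}
We have
\[
\gamma(u)=\int g\{p_\nu(|y|)\}\,u\phi(uy)\,dy,\qquad
\rho(u)=\frac{1-2\bar\Phi\{up_\nu^{-1}(\lambda)\}}{1-\lambda},
\]
and $p_\nu^{-1}(\lambda)\to z_\lambda>0$. Uniformly in $\nu$, both functions are bounded and have two bounded derivatives on $[1/2,2]$, and $\rho(u)\ge c\min(u,1)$. Also $\gamma'(1)\to-\kappa_1$ and $\rho'(1)\to\kappa_3$.

A null $p$-value is uniform, so $E\gamma(\zeta_\nu)=E\rho(\zeta_\nu)=1$. Since $2(1-E\zeta_\nu)=E(\zeta_\nu-1)^2\le2/\nu$, Taylor's formula shows that $\gamma(1)$ and $\rho(1)$ are $1+O(1/\nu)$. It then gives \eqref{taylor} on $[1/2,2]$, with $\kappa_{i,\nu}=-\Gamma_i'(1)$. Elsewhere use $\Gamma_i(u)\le C(1+u^{-1})$.

For \eqref{mean}, take expectations in \eqref{taylor} and note that $E\{(\zeta_\nu-1)^2/\zeta_\nu\}\le E\zeta_\nu^{-1}-1=O(1/\nu)$. Indeed $E\zeta_2^{-1}<\infty$, and $E\zeta_\nu^{-2}=\nu/(\nu-2)$ for $\nu>2$.
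\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
For \textit{Method~3*}, read $\nu-\nu'$ for $\nu$ in the FDR argument and condition on the reserved residuals. Put $s_k=\hat\sigma_k/\sigma$, so that $(\nu+1)s_k^2=\nu s^2+Z_k^2$.

Fix $j\in\N$ and let $\mathcal F_j$ be generated by $(U,Z_{-j},s_j)$. The ratio of two independent chi-square variables is independent of their sum. Hence $P_j$ is uniform and independent of $\mathcal F_j$. In each starred method, $A_j$ is $\mathcal F_j$-measurable.

Hold $\mathcal F_j$ fixed and increase $P_j$. Then $|Z_j|$ decreases and $s$ increases, so $s_k$ and $P_k$ increase for all $k\ne j$. No $S_k^*$ increases. No $I_{lk}$ with $l\ne k$ decreases, including those with $l=j$. The $S_k'$ and the caps do not change. Thus no weight increases, and $R$ is a nonincreasing function of $P_j$. Lemma~\ref{basic}(i), with $\tau=\alpha A_jR$, gives
\begin{equation}\label{budget}
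\FDR\le\sum_{j\in\N}E\,\frac{\I(P_j\le\alpha A_jR)}{R}\le\alpha\sum_{j\in\N}EA_j .
\end{equation}
In each $EA_j$ we may replace $s_j$ by one variable $\zeta\sim\zeta_{\nu+1}$ that is independent of all the data. Given $(U,\zeta)$, the indicators $\I\{p_{\nu+1}(|Z_k|/\zeta)>\lambda\}$, $k\in\N$, are independent with mean $(1-\lambda)\rho_{\nu+1}(\zeta)$.

\medskip FDR control of \textit{Method~1*}: Here $EA_j=E\gamma_{\nu+1}(\zeta)/m=1/m$, so the sum in \eqref{budget} is $\pi_0$.

\medskip FDR control of \textit{Method~2*}: Drop the non-null terms from the denominator. Given $\zeta$, the $e$-value has mean $\gamma_{\nu+1}(\zeta)$ and is independent of the indicators. Lemma~\ref{basic}(ii) with unit weights gives
\[
\sum_{j\in\N}EA_j\le\frac1{c_2(\nu)}E\,\frac{\gamma_{\nu+1}(\zeta)}{\rho_{\nu+1}(\zeta)}=1 .
\]

FDR control of \textit{Method~3*}: Drop the non-null terms and use $\max_kS_k'\ge S_j'$. Given $(U,\zeta)$, Lemma~\ref{basic}(ii) with $w_j=S_j'$ bounds the sum by $1/\{c_3(\nu)\rho_{\nu+1}(\zeta)\}$, whose mean is one.

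\medskip The bounds on $c_2$ and $c_3$ are \eqref{mean} with $\theta=1$ and $\nu+1$ in place of $\nu$. For the last assertion, the law of $(U,Z)$ is fixed, all variance estimates are consistent, and $g$ is continuous almost everywhere. So the $p$-values, weights and caps converge in probability to their known-variance versions. The limiting starred weights are at least the limiting original weights, and the limiting caps agree. Equality in \eqref{pass} has probability zero in the limit. Hence, with probability tending to one, every index that passes at any $r$ for the original method also passes at $r$ for the starred method.
\end{proof}

\refstepcounter{section}
\section*{Appendix B}

We may assume that $m_0\ge1$ and that $\nu$ is large. Put
\[
\epsilon=2\sqrt{\log\nu/\nu},\qquad\mathcal W=[1-\epsilon,1+\epsilon],\qquad
\delta=(2\nu\log\nu)^{-1/2},\qquad\eta=(\chi^2_{\nu+1}/\nu)^{1/2},
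\]
with $\eta$ independent of the data. The Chernoff bound $\Pr(|\zeta_d-1|>x)\le2e^{-dx^2/2}$ shows that $s$ and $\eta$ lie outside $\mathcal W$ with probability $O(\nu^{-2})$. As $\eta$ is stochastically larger than $\zeta_\nu$, \eqref{mean} also holds with $\eta$ in place of $\zeta_\nu$. We write $P_k(u)$, $S_k(u)$, $R(u)$ and so on for the quantities obtained on replacing $s$ by $u$ in \eqref{canon}.

The upper bounds for the first two methods rest on the next lemma. It says that the positive dependence of studentized statistics \cite{BY} survives any reweighting of the law of $s$.

\begin{lemma}\label{tilt}
Let $j\in\N$ and $0\le\theta_0<1$. If $w\ge0$ is bounded and measurable and $\tau\ge0$ is nonincreasing, then
\[
E\Big[w(s)\frac{\I\{\theta_0^\nu<P_j\le\tau(s)\}}{\tau(s)}\Big]\le\sup_{\theta_0<\theta\le1}E\,w(\theta\eta).
\]
\end{lemma}

\begin{proof}
Given $P_j=t=p_\nu(x)$, the density of $s$ is proportional to $u^\nu e^{-(\nu+x^2)u^2/2}$. This is the law of $\theta\eta$ with $\theta=(1+x^2/\nu)^{-1/2}$, and $\theta^\nu\ge t$ by \eqref{tail}. So $M(t)=E\{w(s)\mid P_j=t\}$ is at most the right side when $t>\theta_0^\nu$.

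We may assume that $w$ is not zero almost everywhere. The densities proportional to $w(u)u^\nu e^{-(\nu+x^2)u^2/2}$ have monotone likelihood ratio, so their quantile functions $H(t,\cdot)$ are nondecreasing in $t$. The left side equals
\[
\int_0^1\int_{\theta_0^\nu}^1M(t)\,\frac{\I\{t\le\tau(H(t,v))\}}{\tau(H(t,v))}\,dt\,dv .
\]
Bound $M(t)$ and apply Lemma~\ref{basic}(i) for each $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
We prove the upper bounds method by method, and then the lower bound.

\medskip\noindent\textbf{Part (a) for \textit{Methods 1} and \textit{2}.}
For $j\in\N$, let $R_j(u)$ be the number of rejections when $P_j(u)$ is replaced by zero. It depends only on $(U,Z_{-j},u)$ and is nonincreasing in $u$. If $j$ is rejected, this replacement changes no weight, because a rejected index has $I_j=0$ in \textit{Method~2}. In that case $R=R_j(s)$.

Let $a_j(\cdot)$ be a nonincreasing function determined by $(U,Z_{-j})$, and put $\tau_j=\alpha a_jR_j$. On the event $A_j\le a_j(s)$,
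\begin{equation}\label{loo}
\frac{\I(j\text{ is rejected})}{R\vee1}\le\alpha\,a_j(s)\frac{\I\{P_j\le\tau_j(s)\}}{\tau_j(s)} .
\end{equation}
We shall apply Lemma~\ref{tilt} to the right side, conditionally on $(U,Z_{-j})$. For the two methods take, respectively,
\[
a_j(u)=\frac{S_j(u)}m,\qquad a_j(u)=\frac{(1-\lambda)S_j(u)}{1+\sum_{k\in\N\setminus\{j\}}I_k(u)} .
\]
Then $A_j\le a_j(s)$ always. Moreover $\alpha\sum_{j\in\N}Ea_j(u)\le\alpha_i\Gamma_i(u)$, by Lemma~\ref{basic}(ii) in the second case.

First take $w=a_j$ and $\theta_0=(m_0\nu)^{-1/\nu}$. Nulls with $P_j\le\theta_0^\nu$ contribute at most $1/\nu$ to the FDR. If $\theta_0\ge1/2$, then \eqref{mean} gives
\begin{equation}\label{logm}
\FDR_i\le\nu^{-1}+\alpha_iE\Gamma_i(\theta_0\eta)\le\alpha_i+C\log(m_0\nu)/\nu .
\end{equation}
If $\theta_0<1/2$, the final bound is trivial.

Next take $w(u)=a_j(u)\I(u\ge1-\epsilon)$ and $\theta_0=0$. Treating $\theta\ge1-2\epsilon$ and $\theta<1-2\epsilon$ separately gives
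\[
\sup_\theta E_\eta w(\theta\eta)\le E_\eta a_j\{(1-2\epsilon)\eta\}+a_j(1-\epsilon)\Pr(\eta>1+\epsilon).
\]
Sum over $j$, use Lemma~\ref{smooth}, and add $\Pr(s<1-\epsilon)$. This gives $\FDR_i\le\alpha_i+C\epsilon$.

\medskip\noindent\textbf{Part (b) for \textit{Methods 1} and \textit{2}.}
Fix $K>K_i$. By \eqref{logm} we may assume $m_0>\nu^4$. For \textit{Method~1} keep $a_j$ as above. For \textit{Method~2} now take
\[
a_j(u)=\frac{S_j(u)}{(1-1/\nu)\,m_0\,\rho(u)} .
\]
Chebyshev's inequality for $\sum_{k\in\N}I_k$, given $s\in\mathcal W$, shows that $A_j\le a_j(s)$ for all $j$ outside an event of probability $O(1/\nu)$. In both cases $\alpha\sum_{j\in\N}Ea_j(\eta)\le\alpha_i+O(1/\nu)$.

With $y=up_\nu^{-1}(\lambda)$, we have $u\rho'(u)/\rho(u)=1/\int_0^1e^{y^2(1-v^2)/2}\,dv$. This decreases in $u$, and its value at $1-\epsilon$ tends to $\kappa_3$. Together with Lemma~\ref{tfacts}, this shows that $u^Ka_j(u)$ is nondecreasing on $[1-\epsilon,\infty)$.

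We now choose a point below which $s$ is discarded. Let $h$ be the density of $\eta$. By Stirling's formula, the densities of $\eta$ and $s$ both equal $(1+o(1))\sqrt{2\nu}\,\phi\{\sqrt{2\nu}(1-u)\}$ uniformly on $\mathcal W$. Let $u_2<1$ solve $u_2h(u_2)=K$, and put $u_1=u_2-\delta\log(1/\alpha)$. The numbers $y_l=\sqrt{2\nu}(1-u_l)$ satisfy $y_l\sim\sqrt{\log\nu}$ and $\phi(y_1)\sim\alpha\phi(y_2)\sim\alpha K/\sqrt{2\nu}$. Therefore $u_1\in\mathcal W$ and
\begin{equation}\label{cut}
\Pr(s<u_1)\sim\alpha K\delta,\qquad(u_2/u_1)^K-1\sim K\delta\log(1/\alpha).
\end{equation}

Take $w(u)=a_j(u)\I(u\ge u_1)$ and $J(v)=E_\eta\{a_j(\eta)\I(\eta\ge v)\}$. For $0<\theta\le1$ and $v=u_1/\theta$,
\[
E_\eta w(\theta\eta)\le(v/u_1)^KJ(v).
\]
Since $a_j$ is nonincreasing, for almost every $v$,
\[
-vJ'(v)=va_j(v)h(v)\ge J(v)\frac{vh(v)}{\Pr(\eta\ge v)} .
\]
The last fraction is the hazard rate of $\log\eta$ at $\log v$. It is increasing, because $\log\eta$ has a log-concave density, and it is at least $K$ at $u_2$. Hence $v^KJ(v)$ is nonincreasing on $[u_2,\infty)$, and
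\[
\sup_{0<\theta\le1}E_\eta w(\theta\eta)\le(u_2/u_1)^KE_\eta a_j(\eta).
\]
By \eqref{loo} and Lemma~\ref{tilt},
\[
\FDR_i\le\Pr(s<u_1)+(u_2/u_1)^K\alpha_i+O(1/\nu).
\]
Apply \eqref{cut}, and then let $K\downarrow K_i$.

\medskip\noindent\textbf{Part (a) for \textit{Method 3}.}
Given $s\in\mathcal W$, the density of a null $P_j$ at $p_\nu(x)$ is
\begin{equation}\label{dens}
s\phi(sx)/f(x)\le\exp\{C\epsilon(1+x^2)\},
\end{equation}
because $f(x)\ge(1-C/\nu)\phi(0)e^{-(1+1/\nu)x^2/2}$. Let $1\le\ell\le1/\epsilon$. By \eqref{tail}, $p_\nu(x)\ge e^{-\ell}$ implies $x^2\le C\ell$. So the density is at most $1+C\epsilon\ell$ on $[e^{-\ell},1]$.

Given $(U,Z_{-j},s)$, the count $R$ is nonincreasing in $P_j$, and
\[
A_j\le\frac{(1-\lambda)S_j}{S_j+\sum_{k\in\N\setminus\{j\}}S_kI_k}.
\]
By the two parts of Lemma~\ref{basic}, nulls with $P_j\ge e^{-\ell}$ contribute at most $\alpha(1+C\epsilon\ell)/\rho(s)$ to the FDR given $(U,s)$. Let $V_\ell$ count the rejected nulls with $P_j<e^{-\ell}$. Then
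\begin{equation}\label{three}
\FDR_3\le\alpha+C\epsilon\ell+E\{V_\ell/(R\vee1)\},\qquad EV_\ell\le m_0e^{-\ell}.
\end{equation}
Taking $\ell=\log(m_0\nu)$ bounds the excess by $C\epsilon\log(m_0\nu)$. If this $\ell$ exceeds $1/\epsilon$, the bound is trivial.

\medskip\noindent\textbf{Part (b) for \textit{Method 3}.}
By the preceding bound we may assume $\log m_0\ge(\log\nu)^6$. Call an event \emph{likely} if it has probability $1-O(1/\nu)$. Regularity gives $g(1/2)>0$, so Lemma~\ref{tfacts} gives $g\{p_\nu(x)\}\ge c\min(x,1)^{2b}$. Also $\Pr(|U_k|<1/\nu)\le1/\nu$ for every $k$. By Markov's inequality, for any fixed set of indices it is likely that at least half of its members satisfy
\begin{equation}\label{half}
S_k(u)\ge c\nu^{-2b}\quad\text{for all }u\in\mathcal W .
\end{equation}
Let $\mathcal K=\{k:|EZ_k|>1/\log\nu\}$. We show that $R$ is large when $\mathcal K$ is large, and monotone in $s$ otherwise.

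\emph{Case 1: $|\mathcal K|\ge m\nu^{-2b-2}$.} Put $x=(\log\nu)^3$, $t=2e^{-x^2/2}$ and $r=\lceil mt\nu^{2b+1}\rceil$. Then $r\ge\nu$, and $p_\nu(x)\le t$ by \eqref{tail}. For $k\in\mathcal K$ and $s\in\mathcal W$,
\[
\Pr(P_k\le t\mid s)\ge\bar\Phi(sx-1/\log\nu)=t\exp\{(1+o(1))(\log\nu)^2\}.
\]
By Chebyshev's inequality given $(U,s)$, it is likely that at least $r$ indices satisfy both $P_k\le t$ and \eqref{half}. They pass at $r$, because $A_k\ge cS_k/m$ and $\lambda_k\ge cS_k$. So $R\ge r$ is likely. For $\ell=(\log\nu)^6$ we have $EV_\ell/r=O(1/\nu)$, and \eqref{three} gives the claim.

\emph{Case 2: $|\mathcal K|<m\nu^{-2b-2}$.} Put $M_0=\sum_{k\in\N}S_k(1)$ and $M_1=\sum_{k\notin\mathcal K}S_k(1)$. It is likely that $M_0\ge cm_0\nu^{-2b}$ and $M_1\ge cm\nu^{-2b}$. On $\mathcal W$ we have $S_k(u)=(1+O(\epsilon))S_k(1)$ and $I_k(u)\ge I_k(1-\epsilon)$. The mean of $I_k(1-\epsilon)$ is $1-\lambda+O(\epsilon)$ for $k\in\N$, and $1-\lambda+o(1)$ for $k\notin\mathcal K$. By Chebyshev's inequality given $U$, it is likely that for all $j$ and all $u\in\mathcal W$,
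\begin{equation}\label{env}
A_j(u)\le\bar A_j:=(1+C\epsilon)\frac{S_j(1)}{M_0},\qquad A_j(u)\le(1+o(1))\frac{S_j(1)}{M_1}.
\end{equation}

For $k\notin\mathcal K$, the density of $P_k(1-\epsilon)$ at $p_\nu(x)$ is at most $\cosh(x/\log\nu)$ times the bound in \eqref{dens}. This is $1+o(1)$ for $x\le(\log\nu)^{3/4}$, and larger $x$ have probability at most $\nu^{-2b-2}$. So the count $N(v)=|\{k\notin\mathcal K:P_k(1-\epsilon)\le vS_k(1)\}|$ satisfies
\[
E\{N(v)\mid U\}\le(1+o(1))vM_1+m\nu^{-2b-2}\qquad\text{for all }v\ge0 .
\]
Given $U$, $N$ is the empirical counting function of independent variables. Symmetrization and Doob's inequality give $E\sup_v|N(v)-E\{N(v)\mid U\}|\le C\sqrt m$. It is therefore likely that this supremum is at most $\nu\sqrt m$. With \eqref{env}, we obtain for all $u\in\mathcal W$
\[
R(u)\le|\mathcal K|+N\{(1+o(1))\alpha R(u)/M_1\}\le(\alpha+o(1))R(u)+O(m\nu^{-2b-2}).
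\]
Thus $R(u)=O(m\nu^{-2b-2})$, and every $p$-value rejected at any $u\in\mathcal W$ is $O(\nu^{-2})$.

On this likely event, let $u<u'$ lie in $\mathcal W$ and let $k$ be rejected at $u'$. Its absolute statistic is then so large that the first bound in \eqref{tail} exceeds $2b$ from there on. Hence $P_k(u)\le(u/u')^{2b}P_k(u')$. For every $l$ we have $S_l(u')\le S_l(u)\le(u'/u)^{2b}S_l(u')$ and $I_l(u)\le I_l(u')$. Hence $A_k(u)\ge(u/u')^{2b}A_k(u')$, and likewise for $\lambda_k$. So at scale $u$ the index $k$ still passes at $R(u')$, which proves $R(u)\ge R(u')$.

Define $R^*=\sup\{R(u):u\in\mathcal W,\ u\ge s\}$, with $\sup\emptyset=0$. We have shown that $R^*=R$ is likely. On the whole sample space, $R^*$ is nonincreasing in $s$ and nondecreasing in each $|Z_j|$. For $j\in\N$ it is therefore nonincreasing in $P_j$ given $\mathcal F_j$. As $\bar A_j$ depends only on $U$, the argument for \eqref{budget} gives
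\[
\FDR_3\le O(1/\nu)+\sum_{j\in\N}E\,\frac{\I(P_j\le\alpha\bar A_jR^*)}{R^*}\le\alpha+C\epsilon .
\]

\medskip\noindent\textbf{Part (c).}
As in \cite{FDRo}, we use very strong signals and locate the step-up threshold given $s$. Here $\tO(\cdot)$ denotes a bound up to a power of $\log\nu$.

\emph{Step 1: the model.} Fix $\omega\in(0,1)$ and $1<\omega'<\min(2,1/\omega)$. Set
\[
q=\frac{\omega\log(1/\alpha)}{\sqrt{\log\nu}},\quad x^2=q\sqrt{2\nu},\quad t_0=p_\nu(x),\quad
m_1=\nu^3,\quad m=\Big\lfloor\frac{\alpha m_1}{(1-\alpha)t_0}\Big\rfloor .
\]
By \eqref{tail}, $m$ grows faster than every power of $\nu$. Take $\Sigma=D=I_m$, so that all the $U_j$ and $Z_j$ are independent. Let exactly $m_1$ coefficients be nonzero. Make them so large that, with probability at least $1-1/\nu$, all these indices have $S_j\ge1/2$ and $P_j\le m^{-2}$. They then pass at every $r\ge1$, since $A_j\ge cS_j/m$ and $\lambda_j\ge cS_j$ in all three methods.

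Put $d=\gamma(s)/\{(1-1/\nu)\Gamma_i(s)\}$. Given $s\in\mathcal W$, Chebyshev's inequality for the denominators of the weights shows that, with probability $1-O(1/\nu)$,
\begin{equation}\label{lowA}
A_j\ge S_j/(md)\quad\text{for all }j .
\end{equation}

\emph{Step 2: the null tail given $s$.} For a null $j$, put $L_s(t)=\Pr(P_j\le t\mid s)/t$ and
\[
L=L_s(t_0),\qquad\psi=s^2(1+x^2/\nu)-1,\qquad\xi=\psi\sqrt{\nu/2}.
\]
Let $s\in\mathcal W$ and $x^2/2\le v^2\le2x^2$, with $v>0$. Then $\psi=\tO(\nu^{-1/2})$ and $v^{-4}=\tO(1/\nu)$. Integrating \eqref{tail} gives $E(\mathcal T_\nu^2\mid\mathcal T_\nu>v)=v^2+O(1)$. By Jensen's inequality, $E(\mathcal T_\nu^{-2}\mid\mathcal T_\nu>v)=v^{-2}+\tO(1/\nu)$. Combine \eqref{mills} with $\bar\Phi(y)=\phi(y)y^{-1}\{1-y^{-2}+O(y^{-4})\}$. The terms in $v^{-2}$ cancel, and
\[
\log L_s\{p_\nu(v)\}=-\log s-\frac{s^2v^2}2+\frac{\nu-1}2\log\Big(1+\frac{v^2}\nu\Big)+\tO(1/\nu).
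\]
The explicit terms have derivative $-\psi/2+\tO(1/\nu)$ with respect to $v^2$. By \eqref{mills}, $\log p_\nu(v)$ has derivative $-1/2+\tO(\nu^{-1/2})$ with respect to $v^2$. Therefore, uniformly for $|\log z|\le2\log\nu$,
\begin{equation}\label{Lexp}
L_s(t_0z)=L\{1+\psi\log z+\tO(1/\nu)\},\qquad\log L=-q\xi+q^2/2+\tO(\nu^{-1/2}).
\end{equation}
Let $\mathcal V=\{|\xi|\le\omega'\sqrt{\log\nu}\}$. On $\mathcal V$ we have $s\in\mathcal W$, and $\alpha L$ stays in a compact subset of $(0,1)$ because $\omega\omega'<1$.

\emph{Step 3: the false discovery proportion given $s$.} Let $e_\nu=E\{S_j(1)\log S_j(1)\}$ for a null $j$; these numbers are bounded. On $\mathcal V$ define
\[
y=\alpha L\Big\{\Gamma_i(s)+\psi e_\nu+\psi\log\frac{1-\alpha}{1-\alpha L}\Big\}-\nu^{-3/4},\qquad
z=\frac{1-\alpha}{1-y},\qquad r=\Big\lceil\frac{m_1}{1-y}\Big\rceil .
\]
Then $y=\alpha L+\tO(\nu^{-1/2})$ and $t_0z\le\alpha r/m$. Under \eqref{lowA}, every null with $P_j\le t_0zS_j/d$ passes at $r$. Given $s$, the number of nulls satisfying this inequality is binomial with mean $rQ$, where
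\[
Q=\{1+O(1/\nu)\}\,\frac\alpha d\,E\{S_jL_s(t_0zS_j/d)\mid s\}.
\]
Restrict the expectation to $S_j\ge1/\nu$ and apply \eqref{Lexp}. The restriction changes $E(S_j\mid s)$ and $E(S_j\log S_j\mid s)$ by $\tO(1/\nu)$. We have $d=1+\tO(\nu^{-1/2})$. Differentiating the normal density as in Lemma~\ref{smooth} gives $E(S_j\log S_j\mid s)=e_\nu+\tO(\nu^{-1/2})$. Hence
\[
Q\ge\alpha L\{\Gamma_i(s)+\psi e_\nu+\psi\log z\}-\tO(1/\nu)\ge y+\nu^{-3/4}/2 .
\]
Since $r\ge\nu^3$, Chebyshev's inequality shows that the binomial count is at least $ry+1\ge r-m_1$ with conditional probability $1-O(1/\nu)$. Together with the events of Step~1, this gives $R\ge r$ and $V/R\ge1-m_1/r\ge y$. Thus
\begin{equation}\label{lowF}
\FDR_i\ge E(y\,\I_{\mathcal V})-O(1/\nu).
\end{equation}

\emph{Step 4: averaging over $s$.} Weighting the law of $s$ by $L$ amounts to conditioning on $P_j\le t_0$ for a null $j$. Denote this conditional law by $\widetilde\Pr$ and its expectation by $\widetilde E$. As in the proof of Lemma~\ref{tilt}, $\psi$ is then distributed as $\eta^2\Theta-1$, where $\Theta=(\nu+x^2)/\{\nu+(T_j^{(2)})^2\}\le1$ is independent of $\eta$. By \eqref{tail}, $\widetilde\Pr(\Theta\le u)\le u^{\nu/2}$. Chi-square moments and the Chernoff bound now give
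\[
\widetilde E\psi=O(1/\nu),\quad\widetilde E\xi^2\to1,\quad\widetilde E\xi^4=O(1),\quad
\widetilde\Pr(\mathcal V^c)\le\nu^{-\omega'^2/2+o(1)}=o(\delta).
\]
By the Cauchy--Schwarz inequality, $\widetilde E(\psi\I_{\mathcal V})=o(\delta)$ and $\widetilde E(\xi^2\I_{\mathcal V})\to1$. On $\mathcal V$, \eqref{taylor} and \eqref{Lexp} give
\begin{align*}
\Gamma_i(s)&=1+\frac{\kappa_{i,\nu}}2\Big(\frac{x^2}\nu-\psi\Big)+\tO(1/\nu),\\
\log\frac{1-\alpha}{1-\alpha L}&=-\frac{\alpha}{1-\alpha}\,q\xi+O\{q^2(1+\xi^2)\}.
\end{align*}
Substitute these in \eqref{lowF}, using $\psi=\xi\sqrt{2/\nu}$ and $x^2/(2\nu)=q/\sqrt{2\nu}=\omega\delta\log(1/\alpha)$. We obtain
\[
\FDR_i\ge\alpha+\Big(\kappa_i-\frac{2\alpha}{1-\alpha}\Big)\omega\,\delta\,\alpha\log\frac1\alpha-o(\delta).
\]
Letting $\nu\to\infty$ and then $\omega\uparrow1$ proves (c).
\end{proof}

\end{document}
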